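# The Computational Price of Doubly Robust Fusion for Rare Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment fusion merges treatments that have the same outcome regression. The doubly robust procedure of Zhu et al. (2025) balances all $p$ covariates in each of $K$ arms, so it needs more than $p$ patients per arm. We determine how far this requirement can be lowered in the following model. Each arm has either shifted standard Gaussian covariates or a linear regression, overlap and moments are bounded, the linear projections of different groups are $\Delta$ apart, and each group contains one sufficiently large arm. With unlimited computation, order $\Delta^{-2}\log K$ patients in each remaining arm are necessary and sufficient, whatever $p$ is. Our main result is that this saving is computationally expensive. For small fixed $\Delta$, $K\le p$ and rare arms of size $p^{1-\alpha}$, the least running time is
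$$p^{\Theta\left(1+\alpha\,\log(1/\Delta)/\log\log(1/\Delta)\right)},$$
assuming that learning $k$-sparse noisy parities on $d$ bits takes time $d^{\Omega(k)}$. The upper bound is unconditional. The lower bound holds however large the other arms are, even with constant treatment effects and a logistic propensity score. It also applies to deciding whether a rare treatment should be prescribed.

## 1. Introduction

Individualized treatment rules are hard to learn when many treatments are available, because each arm contains few patients. Treatment fusion pools arms that have the same outcome regression (Ma et al., 2022). Zhu et al. (2025) made fusion doubly robust. They reweight each arm to a common covariate mean and fuse the coefficients of a linear working model, aiming to recover the groups when either the weights or the linear model are correct.

The reweighting is done within each arm. With $p$ continuous covariates, the balancing equations almost surely have no solution in an arm with at most $p$ patients. The method therefore excludes the treatments that have most to gain from pooling. Zhu et al. name very small arms as a limitation and suggest alternating between fusion and weight estimation. Can any such scheme keep double robustness with far fewer than $p$ patients in an arm?

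Statistically it can. Imbalance matters only in directions where it interacts with the nonlinear part of the regression. We show that balancing $O(\Delta^{-2})$ directions suffices to resolve a gap $\Delta$, and that a large arm from the same group determines these directions. Computationally, no procedure achieves a polynomial saving cheaply, unless sparse noisy parities are easy to learn.

Table 1 summarizes the results under Assumptions 2.1–2.3. The calibration model there is a Gaussian mean shift, and every group contains a large arm. Throughout,
$$\ell=\ell(\Delta)=\frac{\log(1/\Delta)}{\log\log(1/\Delta)}.$$

**Table 1.** Exact recovery of the groups.

| Patients per rare arm | Result |
|---|---|
| Fewer than $c\Delta^{-2}\log K$ | Impossible |
| $C\Delta^{-2}\log K$ | Possible by exhaustive search |
| $p^{1-\alpha}$, with small fixed $\Delta$ and $K\le p$ | Time $p^{\Theta(1+\alpha\ell)}$; the lower bound assumes parity hardness |
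| $C(p+\Delta^{-2})\log K$ | Time polynomial in $K$, $p$ and $1/\Delta$ |

Under the parity assumption, then, no procedure with running time polynomial in $p$ and $1/\Delta$ can lower the requirement of $p$ patients per arm to $p^{1-\alpha}$, for any fixed $\alpha>0$.

The main difficulty in the lower bound is that the rare arm has outcomes. These are labeled examples from a shifted law, and under a shift a parity acquires low-degree terms. We use lattice paths to build a function that behaves like a parity under both laws, although its two means differ. We then simulate the rare arm without knowing the hidden directions.

### 1.1 Related work

**Many treatments.** Ma et al. (2022) and Zhu et al. (2025) prove oracle properties of fusion penalties. Kramer et al. (2026) give minimax rates for high-dimensional treatments under sparsity. These results concern statistical accuracy.

**Covariate shift in high dimension.** Adil and Błasiok (2025) estimate the mean of an arbitrary bounded function under an isotropic Gaussian shift to accuracy $\Delta$. They use polynomial time and $O(p/\Delta^2)$ observations from each population. Celentano and Wainwright (2023) obtain consistency with fewer observed outcomes than covariates when the regression is linear. They also observe numerically that augmented weighting loses its protection against nonlinearity in high dimension. We treat arbitrary regressions with fewer than $p$ observations from one population.

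**Outcome-guided adjustment.** Kim et al. (2022) show that a multicalibrated regression from one population can replace propensity weights for many targets. Our bound on the number of directions is a potential argument of the kind used by Hébert-Johnson et al. (2018). Our guided search multiplies independent sample means, as higher-order influence functions do (Robins et al., 2008).

**Computational lower bounds.** Barriers are known for invariance pursuit (Gu et al., 2025), interference (Bhattacharya and Sen, 2025) and single-index models (Damian et al., 2024). We follow the reduction approach of Berthet and Rigollet (2013), and use random rotations as Brennan and Bresler (2019) do. Shifted examples often make juntas easier to learn (Arpe and Mossel, 2008; Cornacchia et al., 2025), and Arpe and Mossel bound how many Fourier levels can vanish under several biases. We know of no earlier computational lower bound on the size of a treatment arm when the other arms are unrestricted.

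## 2. Preliminaries

We observe independent samples from $K\ge2$ arms, with fixed sizes $n_1,\dots,n_K$ and total size $n$. In arm $a$, the covariate $X\in\mathbb R^p$ has law $Q_a$. The outcome $Y$ has conditional mean $\mu_a(X)$ and conditional variance at most $1$. Under consistency and unconfoundedness, $\mu_a$ is the regression of the potential outcome. The *groups* are the classes of arms with equal $\mu_a$.

Write $\gamma_v=N(v,I_p)$, with expectation $\mathbb E_v$ and likelihood ratio $L_v=d\gamma_v/d\gamma_0$. The norm of $L^j(\gamma_0)$ is $\|\cdot\|_j$, and $|\cdot|$ is the Euclidean or Frobenius norm. With $Z=(1,X^\top)^\top$, the projection vector and its residual are
$$\zeta_a=\mathbb E_0[Z\mu_a(X)],\qquad r_a=\mu_a-Z^\top\zeta_a .$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Assumption 2.1 (Regularity and gap).** For every $a$, $\|\mu_a\|_8\le1$, and $\omega_a=dQ_a/d\gamma_0$ satisfies $\mathbb E_0\omega_a^2\le3$ and $\mathbb E_0\omega_a^{-1}\le3$. Arms in different groups satisfy $|\zeta_a-\zeta_{a'}|\ge\Delta$, where $\Delta\le e^{-3}$ is known.

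**Assumption 2.2 (Doubly robust model).** For every $a$, either (i) $Q_a=\gamma_{\lambda_a}$ for an unknown $\lambda_a$ with $|\lambda_a|\le1$, or (ii) $r_a=0$.

**Assumption 2.3 (Arm sizes).** For every $a$, $m\le n_a\le N$. Every group contains an arm of size $N$. Arms of size $N$ are *large*, and the others are *rare*.

**Remark 2.4.** In case (i), the entropy calibration weight that centers $Q_a$ is exactly $d\gamma_0/dQ_a$. If (i) holds for all arms, the propensity score is multinomial logistic.

The model differs from that of Zhu et al. in four ways. We calibrate to a fixed reference law. The weights have bounded moments but need not be bounded. We assume the gap directly, without a completeness condition. Finally, no estimate of the main effect $M_0$ is supplied.

Algorithms may be randomized. Elementary operations on reals, and uniform or normal draws, take unit time. The *cost* of a fusion algorithm is its worst-case running time plus the input size $np$.

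In the *$k$-sparse noisy parity* problem, an example consists of $d$ uniform signs and a label. The label is the product of an unknown set of $k$ of the signs, flipped with probability $1/4$. A learner must find the set with probability at least $2/3$.

**Assumption 2.5 (Parity hardness).** There is $c_0>0$ such that, for every sufficiently large fixed $k$, no learner runs in expected time $O(d^{c_0k})$.

This is a quantitative form of a standard conjecture (see Gopalan et al., 2019). The fastest known learners take time about $d^{0.8k}$ (Valiant, 2015), and learning juntas reduces to learning noisy parities (Feldman et al., 2009).

## 3. Methodology

### 3.1 Partially Calibrated Treatment Fusion

Let $h\in L^2(\gamma_0)$ have mean zero. An imbalance $v$ gives it the bias $g(v)=\mathbb E_vh$. Put $\epsilon=c_1\Delta$ for a small constant $c_1$, and let $J$ be the least integer with $J!\ge\epsilon^{-2}$. With $D_j=\nabla^jg(0)$, define
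$$z(v_1,\dots,v_{J-1})=\sum_{j=1}^J\frac{D_j[v_1,\dots,v_{j-1},\cdot\,]}{j!}\in\mathbb R^p,\qquad z(v)=z(v,\dots,v).\tag{1}$$
Then $v^\top z(v)$ is the Taylor polynomial of $g$, so $z(v)$ is a direction responsible for the bias at $v$. We collect such directions in a subspace $V$ and calibrate only on $V$. Below, $P$ is the projection onto $V^\perp$.

Set $R=\lceil C\epsilon^{-2}\rceil$, $\rho=\lceil C\log K\rceil$, $m_0=\lfloor m/(4\rho)\rfloor$ and $m_1=\lfloor m/(2\rho RJ)\rfloor$. The estimates from large arms are constructed in Lemma A.1.

> **Algorithm 1: Partially Calibrated Treatment Fusion**
>
> 1. Compute $\hat\zeta_a$ for each large arm. Merge large arms whose estimates are within $\Delta/2$, and keep one representative of each class.
> 2. For each rare arm $a$ and each pair of representatives $b,b'$, put $\tau=Z^\top(\hat\zeta_{b'}-\hat\zeta_b)/|\hat\zeta_{b'}-\hat\zeta_b|$. Repeat the following $\rho$ times on disjoint parts of arm $a$.
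>    - Choose a subspace $V$ by one of the three rules below.
>    - Let $\bar X$ be the mean of $m_0$ fresh observations. Put $u=(I-P)\bar X$ if this has norm at most $2$, and $u=0$ otherwise.
>    - Let $\hat S$ be the mean of $e^{-u^\top X}\tau(X)\{Y-Z^\top(\hat\zeta_b+\hat\zeta_{b'})/2\}$ over $m_0$ further observations. Vote for $b$ if $\hat S<0$, and for $b'$ otherwise.
> 3. Assign $a$ to the representative that wins a majority against every other one.

*Full calibration* takes $V=\mathbb R^p$. The other two rules start from $V=\{0\}$ and run for at most $R$ rounds. For $e\in\{b,b'\}$, let $g_e$ and $z_e$ correspond to $h_e=\tau r_e$. Each round uses the large arm $e$ to estimate some values of $z_e$:

- *Exhaustive search* estimates $z_e(v)$ for all $v$ in an $\epsilon$-net of the unit ball.
- *Guided search* estimates $z_e(P\bar X_1,\dots,P\bar X_{J-1})$, where the $\bar X_i$ are means of fresh batches of $m_1$ observations from arm $a$.

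If some estimate $\hat z$ has $|P\hat z|>2\epsilon$, one such $P\hat z$ is added to $V$. Otherwise the search stops.

### 3.2 The Price of Double Robustness

**Theory roadmap.** Theorem 3.1 analyzes Algorithm 1. Theorem 3.3 turns any fusion algorithm for rare arms into a parity learner. Theorem 3.5 shows that the two resulting exponents match up to a constant factor.

#### 3.2.1 Recovery of the Groups

**Theorem 3.1 (Exact recovery).** There is an absolute constant $C$ with the following property. Suppose Assumptions 2.1–2.3 hold, and put $N_0=Cp^3\Delta^{-4}\log(Kp/\Delta)$. Algorithm 1 recovers the groups with probability at least $0.9$ in each of these cases:

(a) full calibration, if $m\ge C(p+\Delta^{-2})\log K$ and $N\ge N_0$;

(b) exhaustive search, if $m\ge C\Delta^{-2}\log K$ and $N\ge N_0$;

(c) guided search, if $m\ge C\Delta^{-7}\log K$ and $N\ge N_0\{\Delta^{-1}(1+p\log K/m)\}^{C\ell}$.

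In (a) and (c), the cost is at most a fixed polynomial in $K$, $N$, $p$ and $1/\Delta$.

**Remark 3.2.** The order of $m$ in (b) is optimal for $K\ge3$. Take $Q_a=\gamma_0$ and $Y\sim N(\pm\Delta/2,1)$, with two large arms of opposite sign and independent uniform signs on $K-2$ arms of size $m$. The Bayes probability of exact recovery is $\Phi(\Delta\sqrt m/2)^{K-2}$. It reaches $2/3$ only if $m\ge c\Delta^{-2}\log K$.

#### 3.2.2 A Hard Family

Fix $k\ge1$ and put
$$\psi(t)=\frac{\operatorname{sign}(t)}{2\Phi(1/k)-1},\qquad\Lambda=(9k)^{2k}.$$
Then $\psi$ has mean zero under $N(0,1)$, and $1-\psi$ has mean zero under $N(1/k,1)$.

For $t\in\mathbb R^{k\times k}$, consider paths that start in cell $(1,1)$ of a $k\times k$ grid and step down or right until they leave it. A down step from $(i,j)$ has weight $\psi(t_{ij})$, and a right step has weight $1-\psi(t_{ij})$. The weight of a path is the product of the weights of its steps. Define
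$$F(t)=\text{total weight of the paths that leave through the bottom.}$$
If all down steps had the same weight, this would be the classical polynomial of the problem of points. Lemma A.4 shows that $|F|\le\Lambda$.

Fix known numbers $\vartheta_1,\dots,\vartheta_{K-1}\in[-1,1]$. For a sign $s$ and a matrix $U\in\mathbb R^{p\times k^2}$ with orthonormal columns, let $\mathbb P_{s,U}$ be the law with outcomes in $\{-1,1\}$ and
$$Q_a=\gamma_0\ \ (a<K),\qquad Q_K=\gamma_{U\mathbf 1/k},\qquad \mu_a(x)=\Delta\vartheta_a-s\Delta F(U^\top x),\qquad\vartheta_K=s.\tag{2}$$
The shift $U\mathbf 1/k$ has norm one. In arm $K$, the confounding bias exactly cancels the effect $s\Delta$.

**Theorem 3.3 (Reduction from sparse parity).** There is an absolute constant $C_0$ with the following property. Let $k,q,m$ be positive integers, $p\ge C_0k^2qm$ and $0<\Delta\le1/(4\Lambda)$. Let $n_K=m$, and let the other arm sizes be arbitrary. Suppose an algorithm of cost $\mathcal T$ outputs $s$ with probability at least $2/3$ under every $\mathbb P_{s,U}$. Then $k$-sparse noisy parities on $kq$ bits can be learned in expected time $2^{O(k)}\mathcal T^5$.

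**Remark 3.4.** If the $\vartheta_a$ take both values $\pm1$ and no others, there are two groups with gap $2\Delta$, and recovering them reveals $s$. The theorem covers every algorithm, including one that alternates between fusion and weighting.

The laws (2) follow the working model of Zhu et al. with constant treatment effects and main effect $M_0(x)=-s\Delta F(U^\top x)$. If $M_0$ were supplied, a sample mean of $O(\Delta^{-2})$ residuals would reveal $s$. The difficulty thus lies in the estimation of $M_0$, a step their analysis takes as given.

#### 3.2.3 The Optimal Exponent

Fix $\alpha\in(0,1)$ and $\Delta$, and put $m=\lceil p^{1-\alpha}\rceil$. Call $E$ *attainable* if, for some choice of $N=N(p)\ge m$, an algorithm of cost $O(p^E)$ recovers the groups with probability at least $2/3$. It must do so for all large $p$, all $K\le p$, and all laws and arm sizes satisfying Assumptions 2.1–2.3. Let $E^*(\alpha,\Delta)$ be the infimum of the attainable exponents.

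**Theorem 3.5 (Optimal exponent).** For all $\alpha\in(0,1)$ and $\Delta\le e^{-3}$,
$$E^*(\alpha,\Delta)\le C\{1+\alpha\,\ell(\Delta)\}.$$
Under Assumption 2.5 there are $c,\Delta_0>0$, depending only on the constants in that assumption, such that for all $\alpha\in(0,1)$ and $\Delta\le\Delta_0$,
$$E^*(\alpha,\Delta)\ge c\{1+\alpha\,\ell(\Delta)\}.$$
The lower bound already holds for $K=3$.

### 3.3 Policy Learning

Define the regret of a rule $\hat d$ as $\mathbb E_0\{\max_a\mu_a(X)-\mu_{\hat d(X)}(X)\}$.

**Proposition 3.6 (Prescribing a rare treatment).** Take the parameters of Theorem 3.3, with $\vartheta_a=0$ for $a<K$. Suppose a rule can be learned, and evaluated at one new patient, at total cost $\mathcal T$. If its expected regret is at most $\Delta/3$ under every $\mathbb P_{s,U}$, then the conclusion of Theorem 3.3 holds.

The optimal rule here is constant, so it belongs to every class of policy trees. The task is also statistically easy when arm $1$ has polynomial size. Adding $\Delta$ to the outcomes in one half of that arm, and $-\Delta$ in the other half, creates two large arms. Theorem 3.1(b) then finds $s$ with $m=O(\Delta^{-2})$.

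## 4. Conclusion

In the model studied here, the need for about $p$ patients per arm is computational in origin. It disappears with exhaustive search. Under parity hardness, saving a factor $p^\alpha$ costs an exponent of order $\alpha\ell(\Delta)$ in running time.

The lower bound is conditional and asymptotic, and its constants make it informative only for small gaps. The upper bounds need a large arm in each group, and we have not optimized its size. It remains open whether the same exponent holds without large arms, and how it changes for calibration links other than the exponential.

## A. Proofs

### A.1 Lemmas for Theorem 3.1

Constants in bounds of the form $C\epsilon$ do not depend on $c_1$. The constant in Theorem 3.1 is chosen last.

Assumption 2.1 gives $|\zeta_a|\le1$ and $\|r_a\|_8\le C$. Let $w=e^{-u^\top X}$ with $|u|\le2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb E_{Q_a}(w\varphi f)^2\le\sqrt3\,\|w\varphi f\|_4^2\le C\|\varphi\|_{16}^2\|f\|_8^2.\tag{3}$$
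For a linear function $\tau$ of $Z$ with $\|\tau\|_2=1$, Cauchy–Schwarz gives $1\le\|w^{1/2}\tau\|_1\|w^{-1/2}\tau^3\|_1\le C\|w^{1/2}\tau\|_1$. Since $\mathbb E_0\omega_a^{-1}\le3$, it follows that
$$\mathbb E_{Q_a}[w\tau^2]\ge\|w^{1/2}\tau\|_1^2/3\ge c.\tag{4}$$

We also use the median-of-means estimator (Lugosi and Mendelson, 2019). From $N'\ge C\log(1/\delta)$ i.i.d. variables of variance at most $\sigma^2$, it estimates their mean within $C\sigma\sqrt{\log(1/\delta)/N'}$ with probability at least $1-\delta$.

Each coordinate of (1) that the search requests has the form $\mathbb E_0[\varphi r_e]$ for a known function $\varphi$; see (7).

**Lemma A.1 (Large arms).** Let $N\ge N_0$ and $\eta=Cp\{R\log(Kp/\Delta)/N\}^{1/2}$. With probability at least $0.95$, every large arm $a$ yields $|\hat\zeta_a-\zeta_a|\le\eta$, and every requested $\mathbb E_0[\varphi r_a]$ is estimated within $\eta\|\varphi\|_{16}$.

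*Proof.* Split the arm into three folds. Let $\hat\lambda$ be the covariate mean of the first fold, projected onto the unit ball, and put $\hat w=1/L_{\hat\lambda}$. With probability at least $0.99$, all large arms of type (i) have
$$|\hat\lambda-\lambda_a|\le\eta_0:=C\sqrt{(p+\log K)/N}.$$
On the unit ball, $\|L_\lambda/L_{\hat\lambda}-1\|_2\le C|\lambda-\hat\lambda|$. Hence, for all $\varphi$,
$$\big|\mathbb E_{Q_a}[\hat w\varphi r_a]-\mathbb E_0[\varphi r_a]\big|\le C\eta_0\|\varphi\|_{16}.\tag{5}$$
For arms of type (ii), the left side is zero.

On the second fold, estimate each entry of $\Sigma=\mathbb E_{Q_a}[\hat wZZ^\top]$ and $\mathbb E_{Q_a}[\hat wZY]$ by median-of-means. Let $\hat\zeta_a$ solve the resulting normal equations. By (3), with probability at least $0.99$ all these matrices and vectors have error of norm at most $Cp\sqrt{\log(Kp)/N}$. By (4), $\Sigma\succeq cI$. By (5) and $\mathbb E_0[Zr_a]=0$,
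$$|\mathbb E_{Q_a}[\hat wZY]-\Sigma\zeta_a|\le C\eta_0 .$$
Thus $|\hat\zeta_a-\zeta_a|\le Cp\sqrt{\log(Kp)/N}$.

Divide the third fold into $R$ parts, and answer every request made in round $j$ from part $j$. That part is independent of the request. The answer is the median-of-means of $\hat w\varphi(X)(Y-Z^\top\hat\zeta_a)$. By (3) and (5), this variable has variance at most $C\|\varphi\|_{16}^2$ and bias at most $C(\eta_0+|\hat\zeta_a-\zeta_a|)\|\varphi\|_{16}$. There are at most $(Kp/\Delta)^{Cp}$ requests, so a union bound completes the proof. ∎

Let $H_j=\nabla_v^jL_v|_{v=0}$ be the Hermite tensors. We use the standard facts
$$D_j=\mathbb E_0[hH_j],\qquad g(v)=\sum_j\frac{D_j[v,\dots,v]}{j!},\qquad\sum_j\frac{|D_j|^2}{j!}=\|h\|_2^2.\tag{6}$$
The polynomial $H_j[v_1,\dots,v_j]$ has $L^2$ norm at most $\sqrt{j!}\prod_i|v_i|$. Hypercontractivity gives $\|f\|_{32}\le6^j\|f\|_2$ for polynomials of degree $j$ (O'Donnell, 2014). For a coordinate vector $y$ we therefore have
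$$y^\top z_e(v_1,\dots,v_{J-1})=\mathbb E_0[\varphi r_e],\qquad \varphi=\tau\sum_{j=1}^J\frac{H_j[v_1,\dots,v_{j-1},y]}{j!},\qquad\|\varphi\|_{16}\le CB^J,\tag{7}$$
whenever $B\ge\max(1,|v_1|,\dots,|v_{J-1}|)$.

**Lemma A.2 (Few directions carry the bias).** Let $\mathbb E_0h=0$ and $\|h\|_2\le C$.

(a) On the unit ball, $z$ is $C$-Lipschitz and $|g(v)-v^\top z(v)|\le C\epsilon$.

(b) For orthonormal $y_i$ and arbitrary points $v^{(i)}$ of the unit ball, $\sum_i\{y_i^\top z(v^{(i)})\}^2\le2\|h\|_2^2$.

(c) Let the $v_i$ be independent with mean $\nu$ and covariance at most $\sigma^2I$, where $|\nu|\le1$ and $\sigma\le1$. Then $\mathbb E|z(v_1,\dots,v_{J-1})-z(\nu)|^2\le C\sigma^2$.

*Proof.* (a) By (6), the Lipschitz constant is at most $\sum_jj|D_j|/j!\le C$. The remainder is at most $\|h\|_2(\sum_{j>J}1/j!)^{1/2}\le C\epsilon$.

(b) Let $D_j[y]$ denote contraction of one index. Cauchy–Schwarz gives
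$$\{y^\top z(v)\}^2\le2\sum_j|D_j[y]|^2/j!.$$
Sum over the $y_i$, and use $\sum_i|D_j[y_i]|^2\le|D_j|^2$ together with (6).

(c) Every tensor $D$ satisfies $\mathbb E|D[v_i]|^2\le2|D|^2$ and $\mathbb E|D[v_i-\nu]|^2\le\sigma^2|D|^2$. Replace the $v_i$ by $\nu$ one at a time. The $j$th term of (1) changes by at most $j2^{j/2}\sigma|D_j|/j!$ in root mean square. These bounds sum to at most $C\sigma$. ∎

**Lemma A.3 (Calibration noise).** Let $h=\tau r_e$, $|\nu|\le1$ and $m_0\ge\max(2,\dim V)$. If $\xi\sim N(0,(I-P)/m_0)$, then $\mathbb E\{g(\nu+\xi)-g(\nu)\}^2\le C/m_0$.

*Proof.* Put $Q'=N(\nu,I+(I-P)/m_0)$. Then $\mathbb Eg(\nu+\xi)=\mathbb E_{Q'}h$, and
$$\chi^2(Q'\,\|\,\gamma_\nu)=(1-m_0^{-2})^{-\dim V/2}-1\le C/m_0.$$
Hölder's inequality gives $\mathbb E_\nu h^4\le C$. Hence the squared bias is at most $C/m_0$, and $\mathbb E_{Q'}h^2\le C$. By Bessel's inequality,
$$|\nabla g(v)|^2=|\mathbb E_v[(X-v)h(X)]|^2\le\mathbb E_vh^2.$$
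The Gaussian Poincaré inequality now bounds the variance by $\mathbb E_{Q'}h^2/m_0$. ∎

### A.2 Proof of Theorem 3.1

Put $B=1$ in cases (a) and (b), and $B^2=100RJ(1+p/m_1)$ in case (c). We have $J\le C\ell$. In case (c), also $m_1\ge cm\Delta^3/\log K$. The hypotheses therefore make $\sqrt p\,\eta B^J/\epsilon$ as small as we wish.

On the event of Lemma A.1, the large arms are then merged correctly and $\eta\le\epsilon$. By (7), every vector requested in a search is estimated within $\epsilon/2$.

Fix a rare arm $a$, its true representative $b$, and another representative $b'$. Exchanging $b$ and $b'$ only changes the sign of $\hat S$, so their order is immaterial. If $r_a\ne0$, then $Q_a=\gamma_\lambda$ with $|\lambda|\le1$, and we write $\xi=(I-P)(\lambda-\bar X)$.

**Step 1 (Regular repetitions).** Call a repetition *regular* if the following hold. When $r_a=0$, only the last condition is required.

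1. In every round of a guided search, $|P\bar X_i|\le B$ for all $i$, and $|z_e(P\bar X_1,\dots,P\bar X_{J-1})-z_e(P\lambda)|\le\epsilon/2$ for both $e$.
2. $|\xi|\le1$ and $|g_b(P\lambda+\xi)-g_b(P\lambda)|\le\epsilon$.
3. $\hat S$ is within $\epsilon$ of its mean given $u$.

Condition on the large arms, and suppose that their estimates $\hat\zeta$ are accurate. The first condition fails with probability at most $0.01+CR/(m_1\epsilon^2)$, by Markov's inequality and Lemma A.2(c). The second fails with probability at most $\dim V/m_0+C/(m_0\epsilon^2)$, by Lemma A.3. The third fails with probability at most $C/(m_0\epsilon^2)$, by (3).

In case (a), $\dim V=p$, and otherwise $\dim V\le R$. The assumed bounds on $m$ make the total failure probability at most $0.1$. The repetitions are conditionally independent. By Hoeffding's inequality, with probability at least $0.95$ a majority are regular for every pair $(a,b')$.

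It remains to show that, on the event of Lemma A.1, a regular repetition votes for $b$.

**Step 2 (The search removes the bias).** Suppose $r_a\ne0$. In either search, each estimate lies within $\epsilon$ of $z_e(v)$ for some $e$ and some $|v|\le1$. The unit direction $y$ that it adds to $V$ therefore has $y^\top z_e(v)>\epsilon$. These directions are orthonormal, so Lemma A.2(b) allows at most
$$2(\|h_b\|_2^2+\|h_{b'}\|_2^2)/\epsilon^2<R$$
of them. Thus the search ends in a round where all estimates satisfy $|P\hat z|\le2\epsilon$.

In that round, one estimate lies within $C\epsilon$ of $z_b(P\lambda)$. For exhaustive search this follows from the Lipschitz bound, and for guided search from regularity. Hence $|Pz_b(P\lambda)|\le C\epsilon$, and Lemma A.2(a) gives
$$|g_b(P\lambda)|\le C\epsilon.\tag{8}$$
For full calibration, (8) holds because $g_b(0)=\mathbb E_0[\tau r_b]=0$.

**Step 3 (The vote).** With $w=e^{-u^\top X}$, the mean of $\hat S$ given $u$ is
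$$\mathbb E_{Q_a}[wh_b]+\mathbb E_{Q_a}[w\tau Z^\top(\zeta_b-\hat\zeta_b)]-\tfrac12|\hat\zeta_{b'}-\hat\zeta_b|\,\mathbb E_{Q_a}[w\tau^2].$$
The second term is at most $C\epsilon$ by (3), and the third is at most $-c\Delta$ by (4).

The first term vanishes if $r_a=0$. Otherwise $|\xi|\le1$ implies that $u$ is not truncated, so $\lambda-u=P\lambda+\xi$ and
$$\mathbb E_{Q_a}[wh_b]=e^{-u^\top\lambda+|u|^2/2}\,g_b(P\lambda+\xi).$$
This is at most $C\epsilon$ by (8) and regularity. Thus $\hat S\le C\epsilon-c\Delta<0$ when $c_1$ is small. The total failure probability is at most $0.1$.

Finally, $H_j[v_1,\dots,v_j]$ is a sum over at most $j!$ partial matchings, and $J!\le J\epsilon^{-2}$. So each $\varphi$ in (7) can be evaluated in time polynomial in $p$ and $1/\Delta$. This gives the cost bound in (a) and (c). ∎

### A.3 Lemmas for Theorem 3.3

**Lemma A.4 (Two expansions).** The function $F$ is a sum of at most $8^k$ terms $\pm\prod_{(i,j)\in S}\psi(t_{ij})$, where $|S|<2k$ and $S$ meets every row. The function $1-F$ is a sum of at most $8^k$ terms $\pm\prod_{(i,j)\in S}\{1-\psi(t_{ij})\}$, where $|S|<2k$ and $S$ meets every column. Moreover, $|\psi|$ and $|1-\psi|$ are at most $3k$, and $|F|\le\Lambda$.

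*Proof.* There are $\binom{2k-1}{k}\le4^k$ paths that leave through the bottom. Each visits distinct cells, takes one down step from every row, and takes fewer than $k$ right steps. Expanding its factors $1-\psi$ gives the first claim.

The two weights at each cell sum to one, so the weights of all paths sum to one. Thus $1-F$ is the total weight of the paths that leave on the right. Each takes one right step from every column. Writing $\psi=1-(1-\psi)$ in its down steps gives the second claim.

Concavity of $\Phi$ on $[0,\infty)$ gives $2\Phi(1/k)-1\ge\{2\Phi(1)-1\}/k\ge2/(3k)$. This proves the bounds on $\psi$ and $1-\psi$, and $8^k(3k)^{2k}\le\Lambda$ proves the last claim. ∎

A *block example* is a pair $(\beta,y)$, with $\beta$ uniform on $\{-1,1\}^{k\times q}$, $y\in\{-1,1\}$ and
$$\mathbb E[y\mid\beta]=\kappa\prod_{i=1}^k\beta_{i,\sigma_i}.$$
Here $\sigma\in[q]^k$ and $\kappa\in\{0,1/2\}$ are unknown.

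**Lemma A.5 (Two samplers).** Let $|a_0|\le1/2$ and $|a_1|\le1/(4\Lambda)$. Without knowing $\sigma$ or $\kappa$, one can convert a block example into a pair $(x,Y)\in\mathbb R^{k\times k\times q}\times\{-1,1\}$ of either of the following kinds, in expected time $2^{O(k)}q$.

(a) The entries of $x$ are independent $N(0,1)$, and $\mathbb E[Y\mid x]=a_0+2\kappa a_1F(t)$, where $t_{ij}=x_{i,j,\sigma_i}$.

(b) The entries of $x$ are independent $N(1/k,1)$, and $\mathbb E[Y\mid x]=a_0+2\kappa a_1\{1-F(t)\}$, where $t_{ij}=x_{i,j,\sigma_j}$.

*Proof.* (a) Let the first expansion have $M$ terms. Choose one uniformly, with sign $\varsigma$ and set $S$. For each $i$ and $l$, draw signs $\{\beta'_{ijl}:(i,j)\in S\}$ uniformly, subject to their product over $j$ being $\beta_{il}$. This is possible because $S$ meets row $i$. Given $S$, all the new signs are independent and uniform, and
$$\mathbb E[y\mid\beta',S]=\kappa\prod_{(i,j)\in S}\beta'_{i,j,\sigma_i}.$$

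For $(i,j)\in S$, draw $x_{ijl}$ by rejection sampling from the density $1+\beta'_{ijl}\psi/(3k)$ relative to $N(0,1)$. Draw all other entries from $N(0,1)$. Averaging over $\beta'$ shows that $x$ is standard normal and independent of the chosen term. Given $x$ and that term, the signs are independent with means $\psi(x_{ijl})/(3k)$. Hence
$$\mathbb E[y\mid x,S,\varsigma]=\kappa(3k)^{-|S|}\prod_{(i,j)\in S}\psi(t_{ij}).$$

Multiply $y$ by a fresh sign of mean $\varsigma M(3k)^{|S|}/\Lambda\in[-1,1]$, and call the result $y'$. Then $\mathbb E[y'\mid x]=\kappa F(t)/\Lambda$. With probability $1/2$, output a fresh sign of mean $2a_0$. Otherwise output $y'$ times a fresh sign of mean $4a_1\Lambda$.

(b) Use the second expansion, with columns in place of rows, $1-\psi$ in place of $\psi$, and $N(1/k,1)$ in place of $N(0,1)$. ∎

Fix $U_0\in\mathbb R^{p\times k^2}$ with orthonormal columns. Let $\mathcal O_0$ be the group of orthogonal maps that fix these columns. For the data $(\mathbf X,\mathbf Y)$ of arm $K$, with $\mathbf X\in\mathbb R^{m\times p}$, put
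$$\mathbf T=\mathbf XU_0,\qquad\mathbf W=\mathbf X\mathbf X^\top-\mathbf T\mathbf T^\top.$$

**Lemma A.6 (Rotation).** Consider two random data sets. In both, suppose that the arms $a<K$ are independent of arm $K$ and have the same $\mathcal O_0$-invariant law. Suppose the two laws of $(\mathbf T,\mathbf W,\mathbf Y)$ are within $\delta$ in total variation. After one independent Haar rotation is applied to all covariates, the laws of the two data sets are within $\delta$.

*Proof.* Applying an independent Haar element of $\mathcal O_0$ first does not change the final law. After this step, the arms $a<K$ have their original law and are still independent of arm $K$. Two matrices with the same $\mathbf T$ and $\mathbf W$ lie in the same $\mathcal O_0$-orbit. So arm $K$ is now obtained from $(\mathbf T,\mathbf W,\mathbf Y)$ by a fixed Markov kernel, which cannot increase total variation. ∎

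### A.4 Proof of Theorem 3.3

With $U$ uniformly distributed, define the following laws.

- $\mathcal H_s^0$ is the mixture of the $\mathbb P_{s,U}$.
- $\mathcal H_s^1$ is the same, except that $\mu_a=\Delta\vartheta_a$ for $a<K$.
- $\mathcal H^2$ has in addition $\mu_K=0$. It does not depend on $s$.

Each is obtained by fixing any $U=U_0$ and then applying a Haar rotation. Before the rotation, $\mathbf T$ has independent $N(1/k,1)$ entries. Also, $\mathbf W=\mathbf G\mathbf G^\top$ for a standard normal $m\times(p-k^2)$ matrix $\mathbf G$ independent of $(\mathbf T,\mathbf Y)$.

We prove two statements. Each holds for both signs $s$ and every $\sigma$, with total variation error at most $0.01$.

- **Statement 1.** Block examples can be converted into a data set with law $\mathcal H_s^0$ if $\kappa=1/2$, and $\mathcal H_s^1$ if $\kappa=0$.
- **Statement 2.** Block examples can be converted into a data set with law $\mathcal H_s^1$ if $\kappa=1/2$, and $\mathcal H^2$ if $\kappa=0$.

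Index the first $k^2q$ coordinates of $\mathbb R^p$ by triples $(i,j,l)$, and call the rest the *padding*. Outputs of Lemma A.5 are padded with independent standard normals. Both conversions end with a Haar rotation, so we may use Lemma A.6.

**Proof of Statement 1.** Let column $(i,j)$ of $U_0$ be the coordinate vector indexed by $(i,j,\sigma_i)$. Generate each arm $a<K$ by Lemma A.5(a), with $a_0=\Delta\vartheta_a$ and $a_1=-s\Delta$. These arms have exactly the required law.

We construct arm $K$ without knowing $U_0$. Draw $\mathbf T$ and $\mathbf G$ from their required laws, and draw outcomes with means $s\Delta\{1-F(\mathbf T_i)\}$, where $\mathbf T_i$ is row $i$. Let column $(i,j)$ of $\Gamma\in\mathbb R^{p\times k^2}$ be the sum over $l$ of the coordinate vectors indexed by $(i,j,l)$. For every $\sigma$,
$$\Gamma^\top U_0=I,\qquad\Gamma^\top\Gamma=qI.$$
Let $\mathbf E\in\mathbb R^{p\times m}$ consist of $m$ distinct coordinate vectors from the padding. If $\mathbf G\mathbf G^\top-(q-1)\mathbf T\mathbf T^\top$ is positive definite, factor it as $\mathbf C\mathbf C^\top$ and put
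$$\mathbf X=\mathbf T\Gamma^\top+\mathbf C\mathbf E^\top.$$
Otherwise put $\mathbf X=0$. In the first case, $\mathbf XU_0=\mathbf T$ and $\mathbf X\mathbf X^\top=\mathbf T\mathbf T^\top+\mathbf G\mathbf G^\top$, as required.

The least singular value of $\mathbf G$ is at least $\sqrt{p-k^2}-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). For large $C_0$, this gives $\mathbf G\mathbf G^\top\succeq(p/4)I$ with probability at least $0.995$. Markov's inequality gives $|\mathbf T|^2\le400mk^2$ with probability at least $0.995$. When $C_0>1600$, these two events imply positive definiteness.

**Proof of Statement 2.** Now let column $(i,j)$ of $U_0$ be the coordinate vector indexed by $(i,j,\sigma_j)$. The arms $a<K$ do not depend on $U_0$ and are generated directly. Generate arm $K$ by Lemma A.5(b), with $a_0=0$ and $a_1=s\Delta$. Then $(\mathbf T,\mathbf Y)$ has exactly the required law. However, all $k^2q$ leading coordinates are shifted, whereas only $k^2$ of them should be.

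**Step 2.1 (Correct the mean).** Split the sample mean of arm $K$ into its leading part $\bar x_1$ and its padding part $\bar x_2$. Draw an independent $\chi\sim\chi^2_{p-k^2}$. Translate the padding of all $m$ observations by a common vector, rescaling $\bar x_2$ so that
$$m|\bar x_2|^2=\max\{0,\ \chi+m+k^2-m|\bar x_1|^2\}.\tag{9}$$
This leaves $\mathbf T$ and $\mathbf Y$ unchanged. Since $\mathbb E\,m|\bar x_1|^2\le2mk^2q$, truncation at zero occurs with probability at most $\Pr(\chi<p/2)+4/C_0$.

**Step 2.2 (Compare the laws).** In both the simulation and the target, the part of $\mathbf X$ orthogonal to $U_0$ has the form
$$m^{-1/2}\mathbf 1v^\top+\tilde{\mathbf G}.$$
Here $\tilde{\mathbf G}$ is a column-centered standard normal matrix independent of $(\mathbf T,\mathbf Y,v)$. In the simulation, independence holds because centered normal columns are independent of their means, and the binary outcomes depend on the covariates only through $\mathbf T$. By rotation invariance of $\tilde{\mathbf G}$, the conditional law of $\mathbf W$ depends only on $|v|$.

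In the target, $|v|^2$ is $\chi^2_{p-k^2}$ and independent of $(\mathbf T,\mathbf Y)$. In the simulation, unless (9) is truncated,
$$|v|^2=\chi+\delta,\qquad\delta=m+k^2-m|\bar t|^2,$$
where $\bar t$ is the mean row of $\mathbf T$. The variable $m|\bar t|^2$ is noncentral chi-squared with $k^2$ degrees of freedom and noncentrality $m$. Hence $\mathbb E\delta^2=4m+2k^2$.

The $\chi^2_{p-k^2}$ density is unimodal and bounded by $C/\sqrt p$. Shifting it by $\delta$ therefore changes it by at most $C|\delta|/\sqrt p$ in total variation. The total error is at most
$$C\sqrt{(m+k^2)/p}+\Pr(\chi<p/2)+4/C_0,$$
which is below $0.01$ for large $C_0$. This proves Statement 2.

**From fusion to a test.** Run the given algorithm on a simulated data set, and accept if it outputs $+1$. The acceptance probability is at least $2/3$ under $\mathcal H_+^0$ and at most $1/3$ under $\mathcal H_-^0$. Along the chain
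$$\mathcal H_+^0,\quad\mathcal H_+^1,\quad\mathcal H^2,\quad\mathcal H_-^1,\quad\mathcal H_-^0,$$
it changes by at least $1/12$ at some step. The two statements and the two signs give four tests on block examples, one for each step. For one of them, the acceptance probabilities at $\kappa=1/2$ and $\kappa=0$ differ by at least $1/12-0.02>0.06$, for every $\sigma$.

**From the test to a learner.** Consider examples on $d=kq$ bits whose labels are either a noisy $k$-parity or independent uniform signs. Split the bits at random into $k$ blocks of length $q$. In the parity case, each block contains exactly one relevant bit with probability $q^k/\binom{kq}{k}\ge e^{-k}$.

Try $O(e^k\log(2d))$ splits. For each split and each test, estimate the acceptance probability within $0.01$, once on the given examples and once with fresh uniform labels. Each estimate uses $O(k+\log(2d))$ runs. Declare a parity if some pair of estimates differs by more than $0.03$. By Hoeffding's inequality, this decision is wrong with probability at most $1/(3d)$.

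Replacing one bit of a parity example by a fresh sign makes the label independent exactly when that bit is relevant. Otherwise it leaves the law unchanged. Thus $d$ decisions recover the parity.

There are at most $2^{O(k)}d^2$ runs, each of expected cost $2^{O(k)}(\mathcal T+np^2+p^3)$. Since $d\le p$ and $np\le\mathcal T$, the total is $2^{O(k)}\mathcal T^5$. ∎

### A.5 Proofs of Theorem 3.5 and Proposition 3.6

**Upper bound in Theorem 3.5.** For large $p$ and $K\le p$, we have $m\ge C\Delta^{-7}\log K$. Theorem 3.1(c) applies with $N=p^{3+C\alpha\ell+o(1)}$. Its cost is a fixed polynomial in $K$, $N$, $p$ and $1/\Delta$, so $E^*\le C(1+\alpha\ell)$.

**Lower bound in Theorem 3.5.** Let $k$ be the largest integer with $4(9k)^{2k}\le1/\Delta$. If $\Delta_0$ is small, then $k\ge c\ell$, and Assumption 2.5 applies to $k$.

Take $K=3$, $n_1=n_2=N$, $n_3=m$ and $(\vartheta_1,\vartheta_2)=(1,-1)$. The laws (2) satisfy Assumptions 2.1–2.3: we have $|\mu_a|\le1$, the gap is $2\Delta$, and $\mathbb E_0L_\lambda^2=\mathbb E_0L_\lambda^{-1}=e$ when $|\lambda|=1$. Recovering the groups reveals $s$.

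Let $E$ be attainable. Given $d$, put $q=\lceil d/k\rceil$ and pad the examples with irrelevant bits. The choice $p=\lceil(2C_0k^2q)^{1/\alpha}\rceil$ ensures $p\ge C_0k^2qm$. Theorem 3.3 gives a learner with expected time $O(d^{5E/\alpha})$, so $E\ge c_0\alpha k/5$. Also $E\ge1$, since the cost is at least $p$. Together these give $E^*\ge c(1+\alpha\ell)$. ∎

**Proposition 3.6.** Here $\mu_K-\mu_a=s\Delta$ everywhere, for every $a<K$. Draw $X\sim\gamma_0$ and output $+1$ exactly when $\hat d(X)=K$. The probability that the output differs from $s$ equals the expected regret divided by $\Delta$, which is at most $1/3$. Theorem 3.3 applies. ∎
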